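# Two-sided estimates of the distance between bosonic Gaussian channels, with and without memory, under a photon budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bosonic Gaussian channel is specified by two matrices and a vector. If these data are slightly wrong, how well can any experiment detect the error? We answer this question up to universal constants for experiments that send in at most $E$ photons in total, where $E\ge\max\{n,2\}$ and $n$ is the total number of input modes. The channels may have memory, and the experiment may be adaptive, entangled and non-Gaussian. The optimal trace distance is comparable to $\min\{1,D_E\}$, where $D_E$ is the value of an explicit semidefinite program in the data of the channels. In the same regime, adaptivity gains at most a constant factor for memoryless Gaussian channels, but can gain a factor of order $n^{1/4}$ for channels with memory. Gaussian probes can lose a factor of order $n^{1/4}$ even in a single use. For a single use with only the mean photon number bounded, we place the distance between $\min\{1,D_E\}$ and its square root, up to constants, and both extremes occur.

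---

***Introduction.***— Fibres, amplifiers, interferometers and linear sensors are modelled by Gaussian channels [1]. Such a channel acts on first moments and covariance matrices as $\mathbf m\mapsto X\mathbf m+d$ and $V\mapsto XVX^\intercal+Y$. The same description covers devices with memory, such as a cavity probed by successive pulses. Calibration determines $(X,Y,d)$ only approximately.

**Problem 1 (Informal version).** *Which errors in $(X,Y,d)$ can an experiment see, and how well?*

Bittel, Mele, Mele, Tirone and Lami [2] studied this question for Gaussian states. They proved that the trace distance is bounded linearly by the error in the moments, and proposed finding analogous bounds for channels. Channels bring two new difficulties. First, the input need not be Gaussian, so the states being compared need not be Gaussian either. Second, earlier outputs can be processed and fed back as later inputs.

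Some limit on the input is needed, since channels with different $X$ are perfectly distinguishable in the limit of bright light. We say that a strategy has *budget* $E$ if it never sends more than $E$ photons into the device, summed over all rounds. Its ancillas, operations and final measurement are unrestricted.

**Problem 2 (Formal version of Problem 1).** *Let $\rho_S(\Phi)$ be the final state of a strategy $S$ that interacts with $\Phi$. Determine*
$$\delta_E(\Phi_0,\Phi_1):=\sup_{S\text{ of budget }E}\tfrac12\|\rho_S(\Phi_0)-\rho_S(\Phi_1)\|_1$$
*from the data of two Gaussian channels, up to factors independent of the channels, the number of modes, the number of rounds and $E$.*

For one round, $\delta_E$ is half the diamond distance on inputs with at most $E$ photons. We solve Problem 2 whenever the budget is at least two photons and at least the number of input modes.

***Prior work.***— For states, upper bounds appear in [2–4], and Ref. [5] determines small trace distances within a factor of order the square root of the number of modes.

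For channels, the usual metric is the diamond norm with a mean-energy constraint [6]. There are bounds for Gaussian unitaries [7], exact fidelities for pure loss [8], and numerical methods in truncated Fock space for particular families [9]. The learning of Gaussian unitaries and channels in this norm is treated in [10]. Processes with memory are compared in the strategy norm [11], and upper bounds for systems coupled to Gaussian baths are given in [12]. To our knowledge, no two-sided estimate with a mode-independent ratio was known for general bosonic Gaussian channels, even for one use.

Adaptivity is known to be useless for channels with a common teleportation simulation or a common dilation whose environment state can be recovered [13]. It is also asymptotically useless for the Fisher information of finite-dimensional channels [14].

We build on several earlier ideas. Differentiating with respect to the moments, and comparing Gaussian objects through added noise, come from [2]. Our minimisation resembles the minimisation over Kraus representations in [15], and our two-branch probe resembles the metrological codes of [16]. We also use a channel version of the quantum convolution of [17].

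***Notation.***— The $n$ input modes have quadratures $R$ and total photon number $\hat N$. The $m$ output modes have quadratures $R_B$. As in [2], $[R,R^\intercal]=i\Omega$ and the vacuum has covariance matrix $I$. A triple $(X,Y,d)$ defines a channel if and only if $Y+i\Omega-iX\Omega X^\intercal\ge0$. With $W(q)=e^{iq\cdot R}$ on either system,
$$\Phi^\dagger(W(q))=W(X^\intercal q)\,e^{-q^\intercal Yq/4+iq\cdot d}.$$
We call $\Phi$ *centred* if $d=0$.

In round $r=1,\dots,T$ the device accepts a group $A_r$ of input modes and then emits a group $B_r$ of output modes. A $2m\times2n$ matrix is *causal* if its $(B_r,A_s)$ block vanishes for $s>r$. A Gaussian channel with memory is a Gaussian channel whose matrix $X$ is causal. For $T=1$ this is no restriction.

We write $\|\cdot\|_p$ for Schatten norms and a bar for entrywise conjugation. Real and imaginary parts are entrywise. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants.

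***Tight two-sided bound.***— Given $\Phi_i=(X_i,Y_i,d_i)$, put $\Delta X=X_1-X_0$, and define $\Delta Y$ and $\Delta d$ likewise. Let
$$X=\tfrac12(X_0+X_1),\qquad Y=\tfrac12(Y_0+Y_1)+\tfrac14\Delta X\Delta X^\intercal .$$
This is the channel obtained by placing the two centred channels in the arms of a balanced interferometer. Define
$$G=Y+i\Omega-iX\Omega X^\intercal+\frac{XX^\intercal}{E},\qquad \Sigma=\operatorname{Re}G. \tag{1}$$
Then $G\ge0$, and $\Sigma>0$ because $Y+XX^\intercal$ is a covariance matrix. For complex $\Xi$ and real symmetric $\Theta$, set
$$|\Xi|_{\rm a}=\min\{\|M\|_\infty+\|M'\|_2:\ \Xi=G^{1/2}M+\Sigma^{1/2}M'\},$$
$$|\Theta|_{\rm b}=\min\{\|Z\|_2+\|Z'\|_1:\ \Theta=\operatorname{Re}(G^{1/2}Z\bar G^{1/2})+\Sigma^{1/2}Z'\Sigma^{1/2}\},$$
where $Z$ is complex symmetric and $Z'$ is real symmetric. For a real causal matrix $J$, write
$$\Xi_J=\Delta X+iJ,\qquad \Theta_J=\Delta Y-J\Omega X^\intercal-X\Omega^\intercal J^\intercal .$$
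Finally, let
$$D_E^\circ=\min_{J\text{ causal}}\big(\sqrt E\,|\Xi_J|_{\rm a}+|\Theta_J|_{\rm b}\big),\qquad D_E=D_E^\circ+\|\Sigma^{-1/2}\Delta d\|_2. \tag{2}$$
This minimises a sum of Schatten norms under linear constraints, so it is a semidefinite program of size polynomial in $n+m$.

**Theorem 3 (Distance between Gaussian channels).** *There are universal constants $c,C>0$ such that, for any two Gaussian channels with memory on the same rounds and any integer $E\ge\max\{n,2\}$,*
$$c\,\min\{1,D_E\}\le\delta_E(\Phi_0,\Phi_1)\le C\,\min\{1,D_E\}.$$

The proof is in Sections S2 and S3 of the Supplemental Material (SM).

Errors are thus measured against the channel's own noise, plus a floor $XX^\intercal/E$ set by the budget. The order of the rounds enters only through the requirement that $J$ be causal. The definitions give
$$\sqrt E\|\Sigma^{-\frac12}\Delta X\|_\infty+\|\Sigma^{-\frac12}\Delta Y\Sigma^{-\frac12}\|_\infty\lesssim D^\circ_E\le\sqrt E\|\Sigma^{-\frac12}\Delta X\|_2+\|\Sigma^{-\frac12}\Delta Y\Sigma^{-\frac12}\|_1 ,$$
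which is a closed formula, up to constants, when $m$ is bounded. For $n=0$ the channels are states. The right-hand side is then at most $\operatorname{Tr}[|\Delta Y|\,\Omega^\intercal Y\Omega]$, which is the covariance term of [2] up to its constant.

For one round, the sharp cutoff can be relaxed.

**Corollary 4 (Moment constraints).** *Let $T=1$ and let $E\ge\max\{n,2\}$ be an integer. Let $\delta_E^{(p)}$ be the largest output trace distance over inputs, with any reference, that satisfy $\langle\hat N^p\rangle\le E^p$. For $p>2$, $\delta_E^{(p)}$ is comparable to $\min\{1,D_E\}$, with constants depending only on $p$. For $p=1$,*
$$\min\{1,D_E\}\lesssim\delta_E^{(1)}\lesssim\min\{1,\sqrt{D_E}\},$$
*and neither exponent can be improved.*

***Application to channel discrimination.***— Let $\delta_E^{\rm par}$ be the optimum over strategies that prepare all inputs in advance. It is the value of $\delta_E$ when all rounds are merged into one.

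**Theorem 5 (The value of adaptivity).**

1. *If $\Phi_0$ and $\Phi_1$ are tensor products of Gaussian channels across the rounds, then $\delta_E\lesssim\delta_E^{\rm par}$ for every integer $E\ge\max\{n,2\}$.*
2. *For every even $n\ge2$ there are two-round Gaussian channels with memory for which $\delta_n\gtrsim1$ but $\delta_n^{\rm par}\lesssim n^{-1/4}$.*

Part 1 covers any number of uses of any pair of Gaussian channels, given a budget of at least one photon per mode per use. Part 2 uses a random displacement that repeats in the second round. Non-commuting controls have been used to gain sensitivity in other settings [18].

One might hope to obtain Theorem 3 by applying a bound for Gaussian states to the best Gaussian probe. This cannot work.

**Theorem 6 (Gaussian probes are not enough).** *For every $n\ge4$ there are one-round Gaussian channels on $n$ modes with $\delta_n\gtrsim1$, such that every Gaussian input with mean photon number at most $n$, with any reference, gives output trace distance $O(n^{-1/4})$.*

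These channels are weak squeezers followed by weak loss. Corollary 4 and Theorems 5 and 6 are proved in Section S4.

***Discussion and conclusions.***— Under a photon budget $E\ge\max\{n,2\}$, the optimisation over all adaptive experiments on two Gaussian devices reduces, up to constants, to a convex problem on phase space. The estimate is multiplicative, so it remains informative for very close channels.

Three questions remain open. We have not treated budgets far below the number of input modes. We have not determined the mean-energy diamond distance up to constants, and Corollary 4 shows that $D_E$ alone cannot do so. We have also made no attempt to optimise $c$ and $C$.

**References**

[1] A. Serafini, *Quantum Continuous Variables* (CRC Press, 2017).
[2] L. Bittel, F. A. Mele, A. A. Mele, S. Tirone, L. Lami, Quantum **9**, 1769 (2025).
[3] A. S. Holevo, arXiv:2408.11400.
[4] L. Bittel, F. A. Mele, J. Eisert, A. A. Mele, arXiv:2508.14979.
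[5] S. Chen et al., arXiv:2603.18136.
[6] M. E. Shirokov, Probl. Inf. Transm. **54**, 20 (2018); A. Winter, arXiv:1712.10267.
[7] S. Becker, N. Datta, L. Lami, C. Rouzé, Phys. Rev. Lett. **126**, 190504 (2021).
[8] R. Nair, Phys. Rev. Lett. **121**, 230801 (2018).
[9] K. Sharma, B. C. Sanders, M. M. Wilde, Phys. Rev. Research **4**, 023066 (2022); Z. Huang, L. Lami, V. Singh, M. M. Wilde, arXiv:2603.19911.
[10] M. Fanizza et al., arXiv:2510.05531; S. Senge, arXiv:2612.01141, Sec. 10.30.38.
[11] G. Chiribella, G. M. D'Ariano, P. Perinotti, Phys. Rev. Lett. **101**, 180501 (2008); G. Gutoski, J. Math. Phys. **53**, 032202 (2012).
[12] F. Mascherpa et al., Phys. Rev. Lett. **118**, 100401 (2017); K. Liu, J. Lu, arXiv:2408.04009; Z. Huang et al., arXiv:2411.08741.
[13] S. Pirandola, C. Lupo, Phys. Rev. Lett. **118**, 100502 (2017); M. Takeoka, M. M. Wilde, arXiv:1611.09165.
[14] S. Kurdziałek et al., Phys. Rev. Lett. **131**, 090801 (2023).
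[15] A. Fujiwara, H. Imai, J. Phys. A **41**, 255304 (2008).
[16] S. Zhou, L. Jiang, PRX Quantum **2**, 010343 (2021).
[17] C. D. Cushen, R. L. Hudson, J. Appl. Probab. **8**, 454 (1971).
[18] X. Zhao, Y. Yang, G. Chiribella, Phys. Rev. Lett. **124**, 190503 (2020); I. Kannan, A. Venkatesh, J. Cotler, arXiv:2611.25572.
[19] T. Eggeling, D. Schlingemann, R. F. Werner, Europhys. Lett. **57**, 782 (2002).
[20] W. Rudin, *Real and Complex Analysis*, 3rd ed., Ch. 17.
[21] J. S. Ivan, K. K. Sabapathy, R. Simon, Phys. Rev. A **84**, 042311 (2011).

***Technical tools.***— Let $\Phi=(X,Y,0)$ be any centred Gaussian channel with memory, let $\Delta X$ be real and causal, and let $\Delta Y$ be real symmetric. The *derivative* $\dot\Phi$ is defined by differentiating $\Phi^\dagger(W(q))$ along $(X+h\Delta X,\,Y+h\Delta Y)$ at $h=0$. Equations (1) and (2) define $D_E^\circ$ for these data too.

**Lemma 7 (Derivative of a Gaussian channel).** *For every real $J$,*
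$$\dot\Phi^\dagger(W(q))=\tfrac i2\,\Phi^\dagger(W(q))\,q^\intercal\Xi_JR+\tfrac i2\,q^\intercal\bar\Xi_JR\;\Phi^\dagger(W(q))-\tfrac14\,q^\intercal\Theta_Jq\;\Phi^\dagger(W(q)). \tag{3}$$

*Proof.* The case $J=0$ follows from $\nabla_vW(v)=\frac i2\{R,W(v)\}$. The terms containing $J$ cancel because $[W(v),R]=\Omega v\,W(v)$. ∎

The core of our argument is Theorem S4, which shows that the operational norm of $\dot\Phi$ is comparable to $D_E^\circ$. The upper bound comes from Cauchy's formula applied to causal dilations. The lower bound turns a dual solution of (2) into two Gaussian strategies, one with feedback and one without, which are run in superposition. An interferometer identity then bounds all higher derivatives by powers of the first.

---

# Supplemental Material

Section S1 collects the preliminaries. Section S2 estimates the derivative. Section S3 proves Theorem 3, and Section S4 proves its consequences.

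## S1. Preliminaries on Gaussian channels and strategies

### A. Dilations

Write a vector $\ell$ of real linear combinations of quadratures as $\ell=x_\ell c+\bar x_\ell c^\dagger$, where $c$ lists the annihilation operators. In the vacuum, $\langle\ell\ell'^\intercal\rangle=x_\ell x_{\ell'}^\dagger$. Also
$$[\ell,\ell'^\intercal]=i\omega(\ell,\ell'),\qquad\omega(\ell,\ell')=2\operatorname{Im}(x_\ell x_{\ell'}^\dagger).$$
We call $\ell$ *canonical* if $\omega(\ell,\ell)=\Omega$.

Given a centred channel, choose $F$ on environment modes with $x_Fx_F^\dagger=\frac12(Y+i\Omega-iX\Omega X^\intercal)$. Then $XR+F$ is canonical. So some Gaussian unitary $V:\mathcal H_A\otimes\mathcal H_{\rm env}\to\mathcal H_B\otimes\mathcal M$ satisfies $V^\dagger R_BV=XR+F$. With the environment in the vacuum, $V$ dilates the channel. The next lemma is a Gaussian case of [19].

**Lemma S1.** *Suppose a Gaussian unitary satisfies $V^\dagger R_BV=XR+F$, with $X$ causal and $F$ acting on the environment. Then $V=V_T\cdots V_1$ for Gaussian unitaries $V_r:\mathcal H_{A_r}\otimes\mathcal M_{r-1}\to\mathcal H_{B_r}\otimes\mathcal M_r$, where $\mathcal M_0=\mathcal H_{\rm env}$.*

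*Proof.* The $B_1$ components of $XR+F$ are canonical and involve only $A_1$ and $\mathcal M_0$. Completing them to a symplectic basis defines $V_1$. The $B_2$ components commute with them, so they involve only $A_2$ and $\mathcal M_1$. Continue in this way. The product differs from $V$ by a Gaussian unitary on the last memory, which we absorb into $V_T$. ∎

### B. Strategies and norms

A *comb* is a product $V_T\cdots V_1$ of contractions of the above shape, with $\mathcal M_0=\mathbb C$.

A *strategy* is a product $S:\mathcal H_B\to\mathcal H_A\otimes\mathcal P$ of isometries $\mathcal H_{B_r}\otimes\mathcal P_r\to\mathcal H_{A_{r+1}}\otimes\mathcal P_{r+1}$ for $r=0,\dots,T$, where $B_0$, $A_{T+1}$ and $\mathcal P_0$ are trivial. Measurements and randomness are included by purification. For a Fock vector $|k\rangle$ of the inputs, put $S^k=\langle k|S$. The strategy has *budget* $E$ if $S^k=0$ whenever $|k\rangle$ has more than $E$ photons.

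Interleaving $S$ with a comb $V$ gives a vector of norm at most one. Inserting a Fock basis on each input shows that this vector is $\sum_kS^kV|k\rangle$. For a linear map $\Psi$ we therefore define
$$\Psi[S,S']=\sum_{k,l}S^k\,\Psi(|k\rangle\langle l|)\,(S'^l)^\dagger ,$$
so that $\rho_S(\Phi)=\Phi[S,S]$. We use three norms.

- $\|\Psi\|_{[E]}$ is the supremum of $\|\Psi[S,S']\|_1$ over strategies of budget $E$.
- $\|\Psi\|_{[\infty]}$ is the supremum over all strategies. We use it only when $\sum_{k,l}\|\Psi(|k\rangle\langle l|)\|_1<\infty$.
- $\|\Psi\|_{\rm f}$ is the least $a$ such that $\Psi/a$ lies in the convex hull of the maps $\rho\mapsto\operatorname{Tr}_{\mathcal M}[V\rho V'^\dagger]$, with $V,V'$ combs, closed under pointwise trace-norm limits.

Running $S$ and $S'$ in equal superposition gives $\frac12\Psi[S,S']$ as an off-diagonal block. Hence
$$2\delta_E\le\|\Phi_1-\Phi_0\|_{[E]}\le4\delta_E .$$
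Also $\|\Psi\|_{[E]}\le\|\Psi\|_{\rm f}$. The norm $\|\cdot\|_{\rm f}$ is submultiplicative under round-by-round tensor products, and under composition with products of such maps acting on single rounds.

For $\varphi:\mathbb Z\to\mathbb C$, let $\|\varphi\|_{\rm A}$ be the $L^1$ norm of the function on the circle with Fourier coefficients $\varphi$. This norm is translation invariant, submultiplicative and at most $\sum_j|\varphi(j)|$. It equals one for $e^{-\beta|j|}$ and for $(1-|j|/E)_+$, which give the Poisson and Fejér kernels.

An operator has *$E$-size at most $a$* if it equals $aOS$, where $S$ has budget $E$ and $O$ is a contraction on its final memory. Operators $S,S'$ of $E$-sizes $a,a'$ satisfy $\|\Psi[S,S']\|_1\le aa'\|\Psi\|_{[E]}$.

**Lemma S2 (Cutoffs).** *Let $S$ be a strategy. If $S$ has budget $E$, or if $\varphi(j)=0$ for $j>E$, then $\varphi(\hat N)S$ has $E$-size at most $\|\varphi\|_{\rm A}$.*

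*Proof.* Factoring an $L^1$ function into two $L^2$ functions gives
$$\varphi(j)=\|\varphi\|_{\rm A}\sum_i\overline{\alpha'(i+j)}\,\alpha(i)$$
for unit vectors $\alpha,\alpha'\in\ell^2(\mathbb Z)$. Give the strategy a counter in the state $\alpha$. Add the photon number of each pulse to the counter before sending the pulse, and finally apply $\langle\alpha'|$. This proves the first case.

In the second case use the Riesz factorisation [20]: every $f\in H^1$ is a product of two $H^2$ functions of norm $\|f\|_1^{1/2}$. It lets us take $\alpha$ supported on $i\ge0$ and $\alpha'$ supported on $i\le E$. Whenever the updated counter exceeds $E$, keep the pulse and send vacuum instead. The new strategy has budget $E$, and $\langle\alpha'|$ annihilates all the altered branches. ∎

Let $\mathcal W_\beta(\rho)=e^{-\beta\hat N}\rho\,e^{-\beta\hat N}$. Since $e^{\beta j}=e^{\beta E}e^{-\beta|j-E|}$ for $j\le E$, Lemma S2 gives
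$$\|\Psi\|_{[E]}\le e^{2\beta E}\|\Psi\mathcal W_\beta\|_{\rm f}. \tag{S1}$$

Let $\xi$ be a centred real Gaussian vector with covariance $\epsilon I$, where $0<\epsilon<2$, and define $\beta$ by $\tanh(\beta/2)=\epsilon/2$. The characteristic function of a thermal state gives
$$\Gamma_\epsilon:=\mathbb E\,e^{-i\xi\cdot R}=(1+\epsilon/2)^{-n}e^{-\beta\hat N}.$$
The two identities in the proof of Lemma 7, together with Gaussian integration by parts, give
$$R\,\Gamma_\epsilon=L_\epsilon\,\mathbb E\,[\,i\nabla_\xi e^{-i\xi\cdot R}\,],\qquad L_\epsilon=I-\tfrac{i\epsilon}2\Omega . \tag{S2}$$

### C. Gaussian noise channel

Let $\mathcal N_\epsilon$ be the channel $(I,\epsilon I,0)$ on the inputs. Weak noise can be both removed and added at constant cost.

**Lemma S3.** *Let $\epsilon\le1/100$, $n\epsilon\le1$ and $0<\beta\le2\epsilon$. There is $\beta_1\in(0,4\epsilon]$ such that, whenever $\|\Psi(|k\rangle\langle l|)\|_1$ grows at most polynomially,*
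$$\|\Psi\mathcal W_{\beta_1}\|_{\rm f}\lesssim\|\Psi\mathcal N_\epsilon\mathcal W_\beta\|_{\rm f},\qquad\|\Psi\mathcal N_\epsilon\mathcal W_\beta\|_{[\infty]}\lesssim\|\Psi\mathcal W_{\beta/2}\|_{[\infty]} .$$

*Proof.* On one mode put $\mathsf a(\rho)=a\rho a^\dagger$, $\mathsf a^+(\rho)=a^\dagger\rho a$ and $\mathsf w_\lambda(\rho)=\lambda^{\hat N/2}\rho\lambda^{\hat N/2}$. Pure loss of transmissivity $\lambda$ is $\mathsf w_\lambda e^{(1-\lambda)\mathsf a}$, and amplification of gain $1/\lambda$ is $\lambda e^{(1-\lambda)\mathsf a^+}\mathsf w_\lambda$ [21]. Rescaling their Kraus operators shows that $\mathsf w_\lambda e^{s\mathsf a}$ and $\lambda e^{s\mathsf a^+}\mathsf w_\lambda$ have $\|\cdot\|_{\rm f}\le1$ for $|s|\le1-\lambda$.

Set $\eta=(1+\epsilon/2)^{-1}$ and $\gamma=1-\eta$. Loss followed by amplification gives
$$\mathcal N_\epsilon=\eta\,e^{\gamma\mathsf a^+}\mathsf w_{\eta^2}e^{\gamma\mathsf a}.$$
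Let $\lambda=e^{-2\beta}$, $\mu=1/(\lambda\eta^3)$ and $\lambda_1=1/\mu-\gamma\ge1-6\epsilon$. Define
$$\mathcal R=\eta^{-1}\,\mathsf w_\eta e^{-\gamma\lambda\eta\,\mathsf a}\;e^{-\gamma\mu\,\mathsf a^+}\mathsf w_{\mu\lambda_1}.$$
The relations $\mathsf w_s\mathsf a^+=s\,\mathsf a^+\mathsf w_s$ and $\mathsf a\,\mathsf w_s=s\,\mathsf w_s\mathsf a$ give $\mathcal N_\epsilon\mathsf w_\lambda\mathcal R=\mathsf w_{\lambda_1}$. All the series converge absolutely on each $|k\rangle\langle l|$, because $\gamma$ is small. Since $\|\mathcal R\|_{\rm f}\le1+O(\epsilon)$ per mode, the first claim follows with $e^{-2\beta_1}=\lambda_1$.

For the second claim, write $\mathcal N_\epsilon\mathcal W_\beta=\mathcal W_{\beta/2}\mathcal R'$, with $\mathcal R'$ completely positive. Put $s=e^\beta-1$. On one mode,
$$\mathcal N_\epsilon^\dagger(e^{\beta\hat N})=\frac1{1-\epsilon s/2}\Big(1+\frac{s}{1-\epsilon s/2}\Big)^{\hat N}\le(1+O(\epsilon))\,e^{2\beta\hat N}.$$
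So $\mathcal R'$ is $O(1)$ times a product of trace-non-increasing single-mode maps. Their dilations can be absorbed into the strategies. ∎

### D. Interferometers

A map is determined by its kernel
$$k_\Psi(\mathbf z)=\operatorname{Tr}\big[W(q)\,\Psi(e^{\alpha\cdot a^\dagger}|0\rangle\langle0|e^{\alpha'\cdot a})\big],\qquad\mathbf z=(q,\alpha,\alpha').$$
A centred Gaussian channel has kernel $e^{p}$, where
$$p(\mathbf z)=\alpha'\cdot\alpha+iq^\intercal X(x_R\alpha+\bar x_R\alpha')-\tfrac14q^\intercal(Y+XX^\intercal)q. \tag{S3}$$
Its derivative has kernel $p'e^p$ for another quadratic form $p'$. In (3), a factor $q_i$ can be produced by a commutator of the initial environment state with a quadrature. Hence $\|\dot\Phi(|k\rangle\langle l|)\|_1$ grows at most polynomially.

Take real amplitudes $s_j$ with $\sum_js_j^2=1$. Split every input mode into arms with these amplitudes, apply $\Psi_j$ in arm $j$, recombine with the same amplitudes, and discard the other ports. The resulting map $\Psi_1*\dots*\Psi_k$ has kernel $\prod_jk_{\Psi_j}(s_j\mathbf z)$. Splitting conserves photon number, so
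$$\|(\Psi_1*\dots*\Psi_k)\mathcal W_\beta\|_{\rm f}\le\prod\nolimits_j\|\Psi_j\mathcal W_\beta\|_{\rm f}. \tag{S4}$$
If $\Phi$ is a Gaussian channel with memory, its dilation and the beam splitters can be absorbed into a strategy without raising the budget. Therefore
$$\|\Psi*\Phi\|_{[E]}\le\|\Psi\|_{[E]}. \tag{S5}$$

## S2. Norm of the derivative of a Gaussian channel

**Theorem S4.** *Let $\dot\Phi$ be the derivative of a centred Gaussian channel with memory, along a direction with $\Delta X$ causal. For every integer $E\ge\max\{n,2\}$ there is $0<\beta_1\lesssim1/E$ such that*
$$\|\dot\Phi\|_{[E]}\asymp\|\dot\Phi\mathcal W_{\beta_1}\|_{\rm f}\asymp D_E^\circ .$$

We first make two reductions, and then prove the upper and lower bounds.

### A. Reductions

From (1) we have $G\le2\Sigma$ and $XX^\intercal\le EG$, and the same holds for $\bar G$. Consequently
$$\|\Sigma^{-\frac12}X\|_\infty\le\sqrt E,\qquad\|\Sigma^{-\frac12}\Xi\|_\infty\lesssim|\Xi|_{\rm a},\qquad\|\Sigma^{-\frac12}\Theta\Sigma^{-\frac12}\|_\infty\lesssim|\Theta|_{\rm b}. \tag{S6}$$
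Replacing $E$ by $\lambda E$, with $\lambda\ge1$, replaces $G$ by a matrix between $G/\lambda$ and $G$. Hence
$$D_E\le D_{\lambda E}\le\lambda D_E, \tag{S7}$$
and the same holds for $D^\circ$. The operational norm has a similar property.

**Lemma S5 (Doubling).** *For integers $E\ge2$, $\|\dot\Phi\|_{[2E]}\lesssim\|\dot\Phi\|_{[E]}$.*

*Proof.* Let $\tau\le1/4$. With amplitudes $\sqrt\tau$ and $\sqrt{1-\tau}$, the kernels show that $\dot\Phi*\Phi=\tau\dot\Phi$. For $S$ of budget $2E$, let $S_\tau$ be the composite strategy seen by the first arm. Then $\tau\dot\Phi[S,S']$ is a partial trace of $\dot\Phi[S_\tau,S'_\tau]$.

Applying $\tau^{-\hat N/2}$ to the first arm is the same as applying $(2-\tau)^{\hat N/2}$ before a splitter with a different ratio. As in (S1), it follows that $\tau^{-\hat N/2}S_\tau$ has $2E$-size at most $2^E$.

Let $E_1=\max\{2,\lfloor E/2\rfloor\}$. Let $\varphi$ be the trapezoid that equals $1$ for $|j|\le E_1$ and $0$ for $|j|\ge E+1$. Writing it as a normalised convolution of two intervals gives $\|\varphi\|_{\rm A}\lesssim1$. By Lemma S2, $\varphi(\hat N)S_\tau$ has $E$-size $O(1)$, while $(1-\varphi(\hat N))S_\tau$ has $2E$-size at most $2^E\sum_{j>E_1}\tau^{j/2}$. Since $(E_1-1)/2\ge E/10$, we obtain
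$$\tau\|\dot\Phi\|_{[2E]}\lesssim\|\dot\Phi\|_{[E]}+\tau\,(2\tau^{1/10})^E\,\|\dot\Phi\|_{[2E]}.$$
For a small universal $\tau$, the last term can be absorbed into the left side. ∎

By (S7) and Lemma S5, we may replace $E$ by $64E$. So assume $E\ge100$, and put $\epsilon=1/E$.

Next let $\Phi'=\Phi\mathcal N_\epsilon=(X,\Sigma,0)$. Its noise satisfies $x_Fx_F^\dagger=G/2$. The map $\dot\Phi'=\dot\Phi\mathcal N_\epsilon$ is its derivative along $\Delta X$ and
$$\Delta Y'=\Delta Y+\epsilon(\Delta XX^\intercal+X\Delta X^\intercal).$$
The added term has rank at most $4n\le4E$. By (S6), its norm $|\cdot|_{\rm b}$ is $O(\sqrt E|\Xi_J|_{\rm a})$ for every $J$. So replacing $\Delta Y$ by $\Delta Y'$ in (2), with $G$ unchanged, gives a minimum $D\asymp D_E^\circ$. Let $\Xi$ and $\Theta$ attain it. Thus
$$\sqrt E\,|\Xi|_{\rm a}+|\Theta|_{\rm b}=D,$$
the matrix $\Xi$ is causal, and (3) holds for $\Phi'$ with $\Xi$ and $\Theta$.

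### B. Upper bound

**Lemma S6.** *Let $x_{F_1}=G^{1/2}/2$. For each function $f$ below there is an operator $\tau$ with $\operatorname{Tr}[\tau e^{iq\cdot F_1}]=f(q)\,e^{-q^\intercal\Sigma q/8}$ and the stated trace norm.*

1. *For $f=q^\intercal\Theta q$: $\|\tau\|_1\lesssim|\Theta|_{\rm b}$.*
2. *For $f=e^{iq\cdot y}-1$ with $y$ real: $\|\tau\|_1\lesssim\|\Sigma^{-1/2}y\|_2$.*
3. *For $f=e^{q^\intercal Y_+q/4}$, where $Y_+\ge0$ is real and $\operatorname{Tr}[\Sigma^{-1}Y_+]\le\frac14$: $\|\tau\|_1\le\sqrt2$.*

*Proof.* Put $\alpha=G^{1/2}\Sigma^{-1}y$, so that $\|\alpha\|_2^2=y^\intercal\Sigma^{-1}y$. For complex $z$, the operator
$$\tau_y(z)=e^{-z^2\|\alpha\|_2^2}\,e^{z\alpha\cdot c^\dagger}|0\rangle\langle0|e^{z\bar\alpha\cdot c}$$
gives $f=e^{izq\cdot y}$ and has trace norm at most $e^{2|z|^2\|\alpha\|_2^2}$. For real $z$ it is a coherent state, which proves part 2.

For part 3, average $\tau_y(-i)$ over centred Gaussian $y$ with covariance $Y_+/2$. The trace norm is at most $\det(I-2\Sigma^{-1}Y_+)^{-1/2}\le\sqrt2$.

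For part 1, $\tau_y''(0)$ gives $f=-(q\cdot y)^2$ with trace norm $O(\|\alpha\|_2^2)$. Diagonalising $Z'$ handles that term of $\Theta$. The operator $\sum_{jk}Z_{jk}c_j^\dagger c_k^\dagger|0\rangle\langle0|$ gives $f=-\frac14q^\intercal G^{1/2}Z\bar G^{1/2}q$ with trace norm $\sqrt2\|Z\|_2$, and its adjoint gives $\bar f$. ∎

Let $\tanh(\beta/2)=\epsilon/2$. We bound the three terms of (3), composed with $\mathcal W_\beta$, in the norm $\|\cdot\|_{\rm f}$.

For the last term, split the noise of $\Phi'$ into two independent halves. Replace the vacuum of the first half by the operator of Lemma S6(1). By Lemma S1 and the singular value decomposition of $\tau$, the cost is $O(|\Theta|_{\rm b})$.

For the first term, normalise so that $\Xi=G^{1/2}M+\Sigma^{1/2}M'$ with $\|M\|_\infty+\|M'\|_2\le1$. The two summands need not be causal, so we treat them together. Put
$$Y_+=\tfrac14\operatorname{Re}(\Sigma^{1/2}M'M'^\dagger\Sigma^{1/2}).$$
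Use the noise $F_1+F_2$, where $F_2$ is independent of $F_1$ and $x_{F_2}x_{F_2}^\dagger=G/4+Y_+/2$. Let $V$ be the corresponding unitary. Start $F_1$ in the operator $\tau$ of Lemma S6(3), which cancels the extra noise $Y_+$.

Since $\Xi\Xi^\dagger\le2G+16Y_+$, we can write $\Xi L_\epsilon=x_{F_2}M_2$ with $\|M_2\|_\infty\lesssim1$. Let $r$ be a small universal multiple of $\sqrt\epsilon$. For $|z|\le r$, define
$$M_z=\begin{pmatrix}zM_2\\(\epsilon I-|z|^2M_2^\dagger M_2)^{1/2}\end{pmatrix},\qquad\zeta=i(M_z^\intercal c^\dagger-M_z^\dagger c).$$
Here $c$ lists the modes of $F_2$ and $2n$ further vacuum modes of the environment. Because $M_z^\dagger M_z=\epsilon I$, the components of $\zeta$ commute and have covariance $\epsilon I$.

Conjugation by $e^{-i\zeta\cdot R}$ turns $XR+F_1+F_2$ into
$$\big(X+2\operatorname{Re}(z\Xi L_\epsilon)\big)R+(\text{environment operators}).$$
The new matrix is causal, so Lemma S1 applies to $Ve^{-i\zeta\cdot R}$ as well as to $V$. Hence the map
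$$\Psi_z(\rho)=\operatorname{Tr}_{\mathcal M}\big[Ve^{-i\zeta\cdot R}\,(\rho\otimes\tau\otimes|0\rangle\langle0|)\,V^\dagger\big]$$
satisfies $\|\Psi_z\|_{\rm f}\le\sqrt2$.

Let $g_\epsilon$ be the Gaussian density with covariance $\epsilon I$. Normal ordering $e^{iq\cdot F_2}$ shifts $\zeta$ by $-z(\Xi L_\epsilon)^\intercal q$, and gives
$$\Psi_z^\dagger(W(q))=\Phi'^\dagger(W(q))\int e^{-i\xi\cdot R}\,g_\epsilon\big(\xi+z(\Xi L_\epsilon)^\intercal q\big)\,d\xi .$$
This is holomorphic in $z$. By (S2), its derivative at zero is $\Phi'^\dagger(W(q))\,iq^\intercal\Xi R\,\Gamma_\epsilon$. Cauchy's formula on the circle $|z|=r$ bounds the norm of the corresponding map by $\sqrt2/r\lesssim\sqrt E$.

Since $n\epsilon\le1$, $\Gamma_\epsilon$ equals $e^{-\beta\hat N}$ up to a factor $\asymp1$. Inserting $e^{-\beta\hat N}$ on the other side of $\rho$ does not increase the norm. So the first term of (3) costs $O(\sqrt E|\Xi|_{\rm a})$. The second term is obtained by exchanging kets and bras and has the same cost.

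Thus $\|\dot\Phi'\mathcal W_\beta\|_{\rm f}\lesssim D$. Lemma S3 and (S1) give
$$\|\dot\Phi\|_{[E]}\lesssim\|\dot\Phi\mathcal W_{\beta_1}\|_{\rm f}\lesssim D .$$

### C. Lower bound

**Step 1: a dual solution.** By duality for the minimum defining $D$, there are a complex matrix $P$ and a real symmetric matrix $H$ with
$$\|\bar G^{\frac12}P\|_1,\ \|\Sigma^{\frac12}P\|_2\le\sqrt E,\qquad\|\bar G^{\frac12}HG^{\frac12}\|_2,\ \|\Sigma^{\frac12}H\Sigma^{\frac12}\|_\infty\le4, \tag{S8}$$
such that
$$\operatorname{Re}\operatorname{Tr}[\Xi_J^\intercal P]+\tfrac14\operatorname{Tr}[\Theta_JH]=D\qquad\text{for all causal }J. \tag{S9}$$
Independence of $J$ means that
$$K_0:=2\operatorname{Im}P^\intercal+\Omega X^\intercal H\quad\text{has zero }(A_s,B_r)\text{ block unless }r<s. \tag{S10}$$
We call a matrix with this pattern a *feedback matr*. Conversely, for any $P,H$ satisfying (S8) and (S10), the left side of (S9) is a lower bound on the minimum.

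Put $\Lambda=(G/2)^{1/2}$. For matrices with $2m$ rows, define
$$\|x\|_*=\|\Lambda^\intercal x\|_2+\|\Sigma^{1/2}x\|_\infty .$$
Hölder's inequality, with $G,\bar G\le2\Sigma$, gives
$$|\operatorname{Tr}[\Xi^\intercal xy^\dagger]|\lesssim|\Xi|_{\rm a}\|x\|_*\|y\|_2,\qquad|\operatorname{Tr}[\Theta\,xy^\dagger]|\lesssim|\Theta|_{\rm b}\|x\|_*\|y\|_*, \tag{S11}$$
$$\|xM+\bar xM'\|_*\lesssim\|x\|_*\,(\|M\|_\infty+\|M'\|_2). \tag{S12}$$

Let $v_0=(\sqrt E\,|\bar G^{1/2}P|+P^\dagger\Sigma P)^{1/2}$ and $u=Pv_0^{-1}$, with the inverse taken on the support. Since $\Sigma>0$, we have $P=uv_0$. By (S8),
$$\|v_0\|_2^2\le2E,\qquad\|\Sigma^{1/2}u\|_\infty\le1,\qquad\|\bar G^{1/2}u\|_2^2\le E^{-1/2}\|\bar G^{1/2}P\|_1\le1.$$
Define the block rows $w=(u,H\Lambda)$ and $v_*=(v_0,0)$. Then
$$P=wv_*^\dagger,\qquad\|w\|_*\lesssim1,\qquad\|v_*\|_2\lesssim\sqrt E .$$

**Step 2: a Gaussian unitary.** Adjoin probe modes to the environment of $\Phi'$, all in the vacuum. For a matrix $v$ of the same shape as $v_*$, to be chosen below, define linear operators by
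$$x_F=(\Lambda\,|\,0,0,0),\qquad x_{F'}=(0\,|\,w,0,0),\qquad x_{R_0}=(0\,|\,v,\bar v,x_R).$$
The vertical line separates environment from probe. The imaginary parts contributed by $v$ and $\bar v$ cancel, so $R_0$ is canonical.

Let $t>0$ be a small universal constant. Define
$$Q_0=F'+HF,\qquad\hat h={:}F'^\intercal F+\tfrac12F^\intercal HF{:}\,,\qquad U=e^{-it\hat h},$$
where the colons denote normal ordering. Then $\|x_{Q_0}\|_*\lesssim1$ and $\|\hat h|0\rangle\|\lesssim1$. On linear operators, $U^\dagger\ell U=e^{t\mathcal D}\ell$, where
$$\mathcal D\ell=i[\hat h,\ell]=\omega(\ell,Q_0)F+\omega(\ell,F)F' . \tag{S13}$$
On coefficient matrices, $\mathcal D$ acts as $x\mapsto xM+\bar xM'$, with
$$M=-i(x_{Q_0}^\dagger x_F+x_F^\dagger x_{F'}),\qquad M'=i(x_{Q_0}^\intercal x_F+x_F^\intercal x_{F'}).$$
Both $\|M\|_\infty$ and $\|M'\|_2$ are $O(1)$. So $\mathcal D$ has norm $O(1)$ for $\|\cdot\|_2$ and, by (S12), for $\|\cdot\|_*$.

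Define
$$Q=\int_0^te^{s\mathcal D}Q_0\,ds,\qquad R_0'=U^\dagger R_0U,\qquad R_1=R_0'-\Omega X^\intercal Q .$$
For a linear operator $e$ on the environment, (S13) gives $U^\dagger eU=e+\omega(e,F)Q$. Therefore
$$U^\dagger(\lambda^\intercal R_0+e)U=\lambda^\intercal R_1+e\qquad\text{whenever }\ \omega(e,F)=-\lambda^\intercal\Omega X^\intercal . \tag{S14}$$

**Step 3: making the feedback causal.** Write $R_1=KF+\sigma$, with $K$ real and $\sigma$ acting on the probe. We choose $v$ so that $K$ is exactly a feedback matrix.

Let
$$\ell_v=\omega(R_0,F')F-\Omega X^\intercal Q_0,\qquad\ell_v'=\int_0^t(t-s)e^{s\mathcal D}\ell_v\,ds .$$
Then $R_1=R_0+t\ell_v+\mathcal D\ell'_v$. The first term of $\ell_v$ is real-linear in $v$, and its coefficient matrix has Hilbert–Schmidt norm $O(\|v\|_2)$. The second term is independent of $v$ and has norm $O(\sqrt E)$, because $XX^\intercal\le E\bar G$.

Write $x_{\ell'_v}=(y_0\,|\,(y_1,y_2),0,0)$ and put $\pi(v)=(y_1,\,y_0+y_2)$. Since $w$ contains a copy of $H\Lambda$, we have $x_{\ell_v'}x_{Q_0}^\dagger=\pi(v)w^\dagger$. Thus (S13) gives
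$$K=2\operatorname{Im}\big[(tv+\pi(v))w^\dagger\big]-t\,\Omega X^\intercal H .$$
The map $v\mapsto\pi(v)/t$ is real-affine. Its linear part has norm $O(t)$ and its constant term has norm $O(t\sqrt E)$. For small $t$, the equation $v+\pi(v)/t=v_*$ therefore has a solution with $\|v-v_*\|_2\lesssim t\sqrt E$. With this choice,
$$K=-tK_0 .$$

Put $x_*=(0\,|\,v_*,\bar v_*,x_R)$. Then $x_{Q_0}x_*^\dagger=P$, and $\|x_*\|_2\lesssim\sqrt E$ because $\|x_R\|_2^2=n\le E$. We have shown that
$$\|x_\ell-x_*\|_2\lesssim t\sqrt E\quad(\ell=R_0,R_0',R_1),\qquad\|x_Q-tx_{Q_0}\|_*\lesssim t^2 . \tag{S15}$$
The environment block of $x_{R_1}$ is $K\Lambda$, so also $\|K\Sigma^{1/2}\|_2\lesssim t\sqrt E$.

**Step 4: two strategies and a measurement.** Since $\Sigma>0$, the components of $F$ are linearly independent. Choose environment quadratures $\Pi$ with $\omega(F,\Pi)=I$. By (S14), conjugation by $U$ sends $R_0+\Omega X^\intercal\Pi$ to $R_1+\Omega X^\intercal\Pi$. Comparing commutators gives
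$$\omega(R_1,R_1)=\Omega+KX\Omega+\Omega X^\intercal K^\intercal .$$
As $\omega(F,F)=\Omega-X\Omega X^\intercal$, this is equivalent to
$$\omega(\sigma,\sigma)+K\Omega K^\intercal=(I+KX)\,\Omega\,(I+KX)^\intercal .$$
The matrix $KX$ is strictly block triangular. Hence $(I+KX)^{-1}(KR_B+\sigma)$ is canonical, and $(I+KX)^{-1}K$ is a feedback matrix. Lemma S1, with the rounds shifted by one, gives a Gaussian strategy $S_1$ that emits these quadratures. When $S_1$ is connected to $\Phi'$, its Heisenberg-picture pulses $R'$ satisfy
$$(I+KX)R'=K(XR'+F)+\sigma ,$$
so $R'=R_1$. Let $S_0$ be the strategy that emits $R_0$ without feedback.

Let $\mathcal U_j$ be the total Gaussian unitary of $S_j$ connected to the dilation of $\Phi'$. Each quadrature of the channel's final memory pulls back under the dilation to an operator $\lambda^\intercal R+e$ that commutes with $XR+F$. This commutation is exactly the condition in (S14). Every step is a linear substitution, so the same quadrature pulls back under $\mathcal U_j$ to $\lambda^\intercal R_j+e$.

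By (S14), $\mathcal U_0U\mathcal U_1^\dagger$ therefore commutes with all memory quadratures. It equals $O\otimes I_{\mathcal M}$ for a unitary $O$ between the final registers of the two strategies. Set
$$\mu(\Psi)=\operatorname{Tr}\big[O\,\Psi[S_1,S_0]\big],\qquad\text{so that}\quad|\mu(\Psi)|\le\|\Psi\|_{[\infty]}.$$

**Step 5: the generating function.** Insert $e^{-i\xi\cdot R}$ on the inputs of $S_1$ and $e^{-i\xi'\cdot R}$ on those of $S_0$. Displace the outputs by $b$, by starting in $|b\rangle=e^{-ib\cdot\Pi}|0\rangle$. The test then takes the value
$$\mathcal Z(b,\xi,\xi')=\langle b|\,e^{i\xi'\cdot R_0}\,U\,e^{-i\xi_T\cdot R_{1,T}}\cdots e^{-i\xi_1\cdot R_{1,1}}\,|b\rangle ,$$
where the last index denotes the round. This is a centred Gaussian function. With $\boldsymbol\xi=(\xi,\xi')$, write
$$\mathcal Z=g\exp\big(\tfrac12b^\intercal\mathsf Hb+b^\intercal\mathsf C\boldsymbol\xi-\tfrac12\boldsymbol\xi^\intercal\mathsf P\boldsymbol\xi\big),\qquad\mathsf C=(\mathsf C_1,\mathsf C_2).$$

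Since $\|(U^\dagger-I)|0\rangle\|\lesssim t$, we have $g=\langle0|U|0\rangle=1+O(t)$. Put $\langle\!\langle\cdot\rangle\!\rangle=\langle0|U\cdot|0\rangle/g$ and $\mathsf Z_{jk}=\langle\!\langle c_j^\dagger c_k^\dagger\rangle\!\rangle$. The same bound gives $\|\mathsf Z\|_2\lesssim t$, and
$$\langle\!\langle\ell\ell'^\intercal\rangle\!\rangle=(x_\ell+\bar x_\ell\mathsf Z)\,x_{\ell'}^\dagger . \tag{S16}$$

Differentiation in $b$ acts as $i[\Pi,\cdot\,]$, and $i[\Pi,U]=-iUQ$. Hence
$$\mathsf C_1=-\langle\!\langle QR_1^\intercal\rangle\!\rangle-iK^\intercal,\qquad\mathsf C_2=\langle\!\langle R_0'Q^\intercal\rangle\!\rangle^\intercal,\qquad\mathsf H=-\langle\!\langle QQ^\intercal\rangle\!\rangle^\intercal-iH_Q .$$
Here $H_Q$ is the coefficient of $F$ in $Q$. By (S13), it equals $tH+\omega(Q',Q_0)$, where $Q'=\int_0^t(t-s)e^{s\mathcal D}Q_0\,ds$ satisfies $\|x_{Q'}\|_*\lesssim t^2$.

Since $\Xi$ is causal and $K$ is a feedback matrix, $\operatorname{Tr}[\Xi^\intercal K^\intercal]=0$. So (S11), (S12), (S15) and (S16) give
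$$\begin{aligned}\operatorname{Tr}[\Xi^\intercal\mathsf C_1]&=-t\operatorname{Tr}[\Xi^\intercal P]+O(t^2D),\\ \operatorname{Tr}[\Xi^\intercal\bar{\mathsf C}_2]&=t\operatorname{Tr}[\Xi^\intercal P]+O(t^2D),\\ \operatorname{Tr}[\Theta\mathsf H]&=-it\operatorname{Tr}[\Theta H]+O(t^2D).\end{aligned} \tag{S17}$$

Up to signs, the blocks of $\mathsf P$ are ordered second moments of $R_0'$ and $R_1$. By (S16), the unordered moment matrices have trace norm $O(E)$. Ordering only adds off-diagonal entries of the commutator matrices, multiplied by numbers of modulus at most one. Together with (S15), this gives
$$\|\mathsf P\|_2\lesssim E,\qquad|\operatorname{Tr}\mathsf P|\lesssim E,\qquad\|\Sigma^{1/2}\mathsf C\|_2\lesssim t\sqrt E . \tag{S18}$$

**Step 6: evaluating the derivative.** Let $\epsilon'=t/E$ and $\Psi(\rho)=\dot\Phi'(\Gamma_{\epsilon'}\rho\,\Gamma_{\epsilon'})$. In (3), the factor $iq$ becomes $\nabla_b$, and (S2) handles the insertions of $R$. Thus
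$$\mu(\Psi)=\mathbb E\big[\big(\nabla_b^\intercal\mathsf A\nabla_{\boldsymbol\xi}+\tfrac14\nabla_b^\intercal\Theta\nabla_b\big)\mathcal Z\big]_{b=0},\qquad\mathsf A=\tfrac i2\big(\Xi L_{\epsilon'},\,-\bar\Xi\bar L_{\epsilon'}\big),$$
where $\boldsymbol\xi$ has covariance $\epsilon'I$. Put $\mathsf B=(I+\epsilon'\mathsf P)^{-1}$. The Gaussian integral equals
$$\mu(\Psi)=g\sqrt{\det\mathsf B}\,\Big(\operatorname{Tr}[\mathsf A^\intercal\mathsf C\mathsf B]+\tfrac14\operatorname{Tr}\big[\Theta(\mathsf H+\epsilon'\mathsf C\mathsf B\mathsf C^\intercal)\big]\Big).$$

By (S18), $\|\mathsf B-I\|_2\lesssim t$ and $|\det\mathsf B|=1+O(t)$. Also $\|L_{\epsilon'}-I\|_2\lesssim t$. Now replace $\mathsf B$ and $L_{\epsilon'}$ by $I$, and drop $\epsilon'\mathsf C\mathsf B\mathsf C^\intercal$. By (S6) and (S18), this changes the bracket by $O(t^2D)$. By (S17) and (S9), the bracket is therefore
$$-itD+O(t^2D).$$
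Fix $t$ small enough. We obtain $\|\dot\Phi'\mathcal W_{\beta'}\|_{[\infty]}\ge|\mu(\Psi)|\gtrsim D$, where $\tanh(\beta'/2)=\epsilon'/2$. Lemma S3 then gives
$$\|\dot\Phi\mathcal W_{\beta''}\|_{[\infty]}\gtrsim D,\qquad\beta''=\beta'/2\asymp1/E .$$

**Step 7: restoring the budget.** For $j\ge0$,
$$e^{-\beta''j}=\sum_{l\ge0}e^{-\beta''j}\,(1-|j/E-l|)_+ .$$
The $l$th term vanishes for $j>(l+1)E$. On its support, $e^{-\beta''j}=e^{-\beta''(l-1)E}e^{-\beta''|j-(l-1)E|}$, so its norm $\|\cdot\|_{\rm A}$ is at most $e^{-\beta''(l-1)E}$. By Lemma S2,
$$D\lesssim\sum_{l,l'\ge0}e^{-\beta''E(l+l'-2)}\,\|\dot\Phi\|_{[(l+l'+1)E]} .$$
By Lemma S5, the last norm is at most a fixed polynomial in $l+l'$ times $\|\dot\Phi\|_{[E]}$. Hence $D\lesssim\|\dot\Phi\|_{[E]}$, which completes the proof of Theorem S4. ∎

## S3. Proof of Theorem 3

### A. Centred channels

Suppose $d_0=d_1=0$. Let $\Phi_\theta=\Phi_1*\Phi_0$, with amplitudes $\sqrt\theta$ and $\sqrt{1-\theta}$. By (S3), both $X_\theta$ and $Y_\theta+X_\theta X_\theta^\intercal$ are affine in $\theta$. So $\Phi:=\Phi_{1/2}$ has the data $(X,Y)$ used in (1), and its derivative has direction $(\Delta X,\Delta Y)$.

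The kernel of $\Phi_{1/2+h}$ is $e^{p+hp'}$. The balanced $k$-fold product $\dot\Phi^{*k}$ has kernel $(p'/k)^ke^p$. Comparing kernels gives
$$\Phi_{1/2+h}=\Phi+\sum_{k\ge1}\frac{(hk)^k}{k!}\,\dot\Phi^{*k}.$$
Let $a=\|\dot\Phi\mathcal W_{\beta_1}\|_{\rm f}\asymp D_E^\circ$. By (S4), the $k$th term, composed with $\mathcal W_{\beta_1}$, has norm at most $(e|h|a)^k$. So the weighted series converges for $e|h|a\le\frac12$. For such $h$ with $|h|\le\frac12$, (S1) gives
$$\|\Phi_{1/2+h}-\Phi-h\dot\Phi\|_{[E]}\lesssim(hD_E^\circ)^2 . \tag{S19}$$

If $D_E^\circ$ is small, taking $h=\pm\frac12$ and using Theorem S4 gives $\delta_E\lesssim D_E^\circ$. Otherwise use $\delta_E\le1$.

For the lower bound, note that $\Phi_\theta-\Phi_0=(\Phi_1-\Phi_0)*\Phi_0$. By (S5), $\|\Phi_{1/2+h}-\Phi\|_{[E]}\lesssim\delta_E$ for all $|h|\le\frac12$. Take $h$ to be a small universal multiple of $\min\{1,1/D_E^\circ\}$. Then (S19) and Theorem S4 give $\delta_E\gtrsim\min\{1,D_E^\circ\}$.

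### B. First moments

Let $\mathcal T_y$ displace the outputs by $y$, and let $\Phi$ be the centred midpoint. We claim that
$$f(y):=\delta_E(\Phi,\mathcal T_y\Phi)\asymp\min\{1,\|\Sigma^{-1/2}y\|_2\}. \tag{S20}$$

For the upper bound we may again assume $E\ge100$. Lemma S6(2) gives $\|\mathcal T_y\Phi'-\Phi'\|_{\rm f}\lesssim\|\Sigma^{-1/2}y\|_2$. Now apply Lemma S3 and (S1).

For the lower bound, let $\psi$ be a single-mode squeezed vacuum with $\langle\hat x^2\rangle=1/(2E)$, so that $\langle\hat N\rangle\le E/4$. Put $\varphi=(1-\hat N/E)_+$. Then $\|\varphi\psi\|\ge3/4$ and $\|[\hat x,\varphi]\|_\infty\le\sqrt{2/E}$. After normalisation, $\varphi\psi$ is a state with at most $E$ photons and $\langle\hat x^2\rangle\lesssim1/E$.

Set $q=\Sigma^{-1}y$. Prepare this state in the mode whose position is proportional to $q^\intercal XR$, with vacuum in the other modes, and measure $q\cdot R_B$. The variance is $O(y^\intercal\Sigma^{-1}y)$, while $\mathcal T_y$ shifts the mean by $y^\intercal\Sigma^{-1}y$. Chebyshev's inequality gives $f(y)\ge\frac12$ once $\|\Sigma^{-1/2}y\|_2$ exceeds a universal constant. A common displacement does not change $\delta_E$, so $f(ky)\le kf(y)$ for positive integers $k$. This proves (S20).

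Finally, let $\Phi_i^\circ=(X_i,Y_i,0)$ and $\delta^\circ=\delta_E(\Phi_0^\circ,\Phi_1^\circ)$. With amplitudes $\pm1/\sqrt2$, the linear terms in the kernels cancel, so $\Phi_i*\Phi_i=\Phi_i^\circ$. Changing one arm at a time and using (S5) gives $\delta^\circ\lesssim\delta_E(\Phi_0,\Phi_1)$.

Each $\Phi_i^\circ$ is within $O(\delta^\circ)$ of $\Phi$. The triangle inequality therefore gives $|\delta_E(\Phi_0,\Phi_1)-f(\Delta d)|\lesssim\delta^\circ$. Hence
$$\delta_E(\Phi_0,\Phi_1)\asymp\delta^\circ+f(\Delta d)\asymp\min\{1,D_E\}.\qquad∎$$

## S4. Applications

### A. Proof of Corollary 4

The lower bounds follow from $\delta_E\le\delta_E^{(p)}$.

For the upper bounds, write a purified input as $\psi=\sum_{j\ge0}\psi_j$. Here $\psi_0$ has $\hat N\le E$, and $\psi_j$ has $2^{j-1}E<\hat N\le2^jE$ for $j\ge1$. Markov's inequality gives $\|\psi_j\|\le2^{-p(j-1)/2}$. For $\Psi=\Phi_1-\Phi_0$, Theorem 3 and (S7) give
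$$\|(\Psi\otimes\mathrm{id})(|\psi_j\rangle\langle\psi_l|)\|_1\lesssim2^{\max\{j,l\}}D_E\,\|\psi_j\|\,\|\psi_l\| . \tag{S21}$$
For $p>2$ these bounds are summable. For $p=1$, the terms with $j,l\le j_0$ contribute $O(2^{j_0/2}D_E)$. Truncating $\psi$ at $j_0$ costs $O(2^{-j_0/2})$. Optimising $j_0$ gives $O(\sqrt{D_E})$.

Channels with $X_0=X_1=0$ ignore their input, so $\delta^{(1)}_E=\delta_E$ for them. For the other extreme, compare the single-mode identity with a phase rotation by $\theta\le1/(2E)$. Then $D_E\lesssim E\theta$. The input $\sqrt{1-E/k}\,|0\rangle+\sqrt{E/k}\,|k\rangle$, with $k=\lceil1/\theta\rceil$, gives $\delta_E^{(1)}\gtrsim\sqrt{E\theta}$. This square-root behaviour of unitaries is known [7]. ∎

### B. Proof of Theorem 5

*Part 1.* The matrices $X,G,\Sigma,\Delta X,\Delta Y$ are block diagonal across the rounds. Take an optimal solution of (2) for the merged round, and delete the off-diagonal blocks of $J,M,M',Z,Z'$. The constraints still hold, no Schatten norm increases, and $J$ becomes causal. So $D_E$ is the same for merged and separate rounds, and Theorem 3 gives the claim.

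*Part 2.* Take two rounds of $k=n/2$ modes, with $E=n$, $X_0=X_1=I$ and $d_0=d_1=0$. Pair each mode of the first round with one of the second. Within a pair, let $e_1,e_2$ be the unit vectors of the two position quadratures. Define
$$Y_i=a_i\bigoplus(e_1+e_2)(e_1+e_2)^\intercal,\qquad a_0=k^{-1/2},\quad a_1=k^{-1/2}+k^{-1}.$$
Then $G=\Sigma=Y+I/n$.

With the rounds merged, we may take $J=\frac12\Delta Y\Omega^\intercal$. This gives $\Theta_J=0$ and cost $\sqrt n\,\|G^{-1/2}J\|_\infty\lesssim n^{-1/4}$.

With the rounds separate, take
$$H=\bigoplus e_2e_2^\intercal,\qquad P=\tfrac i2\bigoplus(e_1-e_2)e_2^\intercal\Omega^\intercal .$$
Then $K_0=\bigoplus\Omega e_2e_1^\intercal$ is a feedback matrix. We have $GP=P/n$, $\|P\|_1\le k$ and $\|G^{1/2}HG^{1/2}\|_2\lesssim1$. So (S8) holds up to a constant factor, and $D_n\gtrsim\operatorname{Tr}[H\Delta Y]=1$. Theorem 3 gives both claims. ∎

### C. Proof of Theorem 6

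Let $\sigma=\operatorname{diag}(1,-1)^{\oplus n}$, $\gamma=n^{-1/2}$ and $\eta=1-\gamma$. Consider the channels $(\sqrt\eta\,e^{\theta\sigma},\gamma I,0)$ at $\theta=\pm1/n$, with $E=n$. Write $\Pi_\pm=(I\pm i\Omega)/2$.

*General probes.* The midpoint has $X=sI$ with $s\asymp1$. The difference $\Delta X$ is a multiple of $\sigma$ of size $\asymp1/n$, and $\Delta Y=0$. Direct substitution gives
$$G=g_+\Pi_++g_-\Pi_-,\qquad g_+\asymp\gamma,\quad g_-\asymp1/n .$$
Take $H=-\sigma$ and $P=s\,\Pi_+\sigma$. Then $K_0=0$ and
$$\|\bar G^{1/2}P\|_1\lesssim\sqrt n,\qquad\|\Sigma^{1/2}P\|_2\lesssim\sqrt{\gamma n}.$$
Also $\|\bar G^{1/2}HG^{1/2}\|_2=\|G\|_2\lesssim1$ and $\|\Sigma\|_\infty\lesssim1$. So (S8) holds up to a constant factor, and
$$D_n\gtrsim|\operatorname{Re}\operatorname{Tr}[\Delta X^\intercal P]|\gtrsim1 .$$
Theorem 3 gives $\delta_n\gtrsim1$.

*Gaussian probes.* We may take the probe to be pure. It suffices to show that the derivative of the output with respect to $\theta$ has trace norm $O(n^{3/4})$ for $|\theta|\le1/n$.

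This derivative is the loss channel applied to $-\frac i2[R^\intercal KR,\psi]$, where $K=\Omega^\intercal\sigma$ and $\psi$ is the probe after squeezing. Let $V$ and $\mathbf m$ be the moments of $\psi$ on the input modes. Put $W=V+2\mathbf m\mathbf m^\intercal$, so that $\operatorname{Tr}W\lesssim n$.

Let $\Pi$ be the spectral projection of $W+\Omega W\Omega^\intercal$ onto eigenvalues at most $\sqrt n$. It commutes with $\Omega$ and has corank $O(\sqrt n)$. Split $K=K_1+K_2$, with $K_1=\Pi K\Pi$.

The second-moment formula of [2] gives
$$\operatorname{Var}_\psi(R^\intercal K_1R)=\tfrac12\operatorname{Tr}[(K_1V)^2]+\tfrac12\operatorname{Tr}[(\Omega K_1)^2]+2\mathbf m^\intercal K_1VK_1\mathbf m .$$
This is at most $\frac12\operatorname{Tr}[(K_1W)^2]+n\lesssim n^{3/2}$. So $K_1$ contributes $O(n^{3/4})$.

The matrix $K_2$ anticommutes with $\Omega$, has norm at most $2$, and has rank $O(\sqrt n)$. Its contribution is the derivative of the loss channel along $\Delta X=\sqrt\eta\,\Omega K_2$ and $\Delta Y=0$. For the loss channel, $G\ge2\gamma\Pi_+$. Choose $J=\Omega\Delta X$. Then
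$$\Xi_J=2\Pi_+\Delta X,\qquad\Theta_J=2\eta K_2\Omega=2\operatorname{Re}(\Pi_+\Theta_J\Pi_-).$$
It follows that
$$D_n^\circ\lesssim\sqrt{n/\gamma}+\|K_2\|_2/\gamma\lesssim n^{3/4}.$$

The Husimi function of the input marginal of $\psi$ is Gaussian with second moment $O(n)$, and its sixth moment bounds $\langle\hat N^3\rangle$. Hence $\langle\hat N^3\rangle\lesssim n^3$. By Theorem S4 and (S7), the estimate (S21) also holds for this derivative, with $D_n^\circ$ in place of $D_E$. Summing it with $p=3$ shows that $K_2$ contributes $O(n^{3/4})$ as well.

Integrating over $|\theta|\le1/n$ gives output trace distance $O(n^{-1/4})$. ∎
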